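# THE LARGEST SAVING AT THE ORIGIN OF A SPHERICALLY SYMMETRIC MINIMAX ESTIMATOR

Claude

*Autonomous unpublished manuscript*

Let $X$ be $p$-variate normal, $p\ge3$, with known covariance matrix $D$ whose largest eigenvalue is $d_L$, and suppose $\operatorname{tr}D/d_L=2+\varepsilon>2$. Put $\ell=\max\{1,\log(1/\varepsilon)\}$. Under squared error loss, the largest fraction of the risk at the origin that a minimax estimator $h(X'D^{-1}X)X$ can save is shown to be of order $\min\{1,\varepsilon\ell^{3/2}(p+\ell)^{-1/2}\}$, uniformly in $p$ and $D$. For fixed $p$ and $\varepsilon\to0$ it is asymptotic to $\varepsilon\ell/4$. If the covariance matrix is $\sigma^2D$ and $\sigma^2$ is replaced by an independent estimate on a fixed number $n$ of degrees of freedom, the constant $1/4$ becomes $n/\{2\pi(n+2)\}$.

*Key words and phrases.* Minimax, spherically symmetric, effective dimension, entire functions.

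## 1. Introduction and summary

Suppose $X\sim N_p(\theta,D)$, with $p\ge3$ and $D$ known and nonsingular, and let $R(\delta,\theta)=E_\theta|\delta(X)-\theta|^2$. An estimator is minimax when its risk nowhere exceeds $\operatorname{tr}D$. Following Bock [5], call $\delta$ spherically symmetric if
$$\delta(X)=(1-w(T))X,\qquad T=X'D^{-1}X,$$
for a measurable real function $w$. Let $d_L$ be the largest eigenvalue of $D$ and put $k=\operatorname{tr}D/d_L$. Bock proved that this class contains a minimax estimator other than $X$ if and only if $k>2$; see also Brown [7].

Thus $k$ acts as a dimension. Unlike $p$, it can approach the critical value 2 continuously. This paper asks how large the Stein effect is as a function of $k$, and how it vanishes at $k=2$. Assume $k>2$ and write
$$\varepsilon=k-2,\qquad \ell=\max\{1,\log(1/\varepsilon)\}.$$
Define the *saving* of $\delta$ to be $1-R(\delta,0)/\operatorname{tr}D$. Let $G(D)$ be the supremum of the saving over all spherically symmetric minimax estimators.

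Bock's extension of Baranchik's class [1] saves at most $4\varepsilon/p$. So does every spherically symmetric estimator whose unbiased estimate of risk is everywhere at most $\operatorname{tr}D$, which is the criterion of Stein [13] and of Efron and Morris [8]. This is not the true order, either for large $p$ or for small $\varepsilon$.

In Section 2 it is shown that
$$G(D)\asymp\min\Big\{1,\ \frac{\varepsilon\,\ell^{3/2}}{\sqrt{p+\ell}}\Big\}$$
with absolute constants. A saving bounded away from zero is therefore possible exactly when $\varepsilon$ is at least of order $\sqrt p$. For $\varepsilon$ bounded away from zero, the order is attained by an explicit modification of the positive-part James–Stein estimator. For fixed $p$ and $\varepsilon\to0$,
$$G(D)\sim\tfrac14\,\varepsilon\log(1/\varepsilon).$$
So the effect begins with infinite slope, and the constant does not depend on $p$.

In Section 3 the covariance matrix is $\sigma^2D$, and $T$ is divided by an independent $S\sim\sigma^2\chi^2_n$. For fixed $p$ and $n$, as $\varepsilon\to0$, the largest saving is asymptotic to
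$$\frac{n}{n+2}\cdot\frac2\pi\cdot\frac14\,\varepsilon\log(1/\varepsilon).$$
The factor $n/(n+2)$ is the familiar price of estimating $\sigma^2$. The further factor $2/\pi$ is paid however large $n$ is. A corresponding result holds for estimators based on Hotelling's statistic.

The problem of doing well at a point under a bound on the maximum risk was studied by Bickel [3]. Estimators that are not spherically symmetric can improve on $X$ for every $D$ (Berger [2], Tan [16]), and the bounds above do not apply to them. The scale $\sqrt p$ is the usual one for detecting a noncentrality, and it also appears in the comparison of priors by Gao and You [9]. The use of complex analysis to bound functionals of mixtures is in the spirit of Polyanskiy and Wu [12]. The Appendix contains the classical extremal problems that are needed.

## 2. Known covariance matrix

Put $\nu=p+2$, $a=\nu/2$ and $\lambda=\theta'D^{-1}\theta$. Let $\chi^2_{j,\lambda}$ denote a noncentral chi-square variable, and define
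$$f(\lambda)=Ew(\chi^2_{\nu,\lambda}),\qquad q(\lambda)=Ew^2(\chi^2_{\nu,\lambda}).$$
Let $f_+$ and $q_+$ be the same expectations with $\nu+2$ in place of $\nu$. If the risk is finite everywhere, the Poisson mixture representation shows that $f$ and $q$ are entire and that $f_+=f+2f'$. Corollary 1 and formula (1) of [5] give $E[w(T)X]=f\theta$ and
$$R(\delta,\theta)-\operatorname{tr}D=(q-2f)\operatorname{tr}D+(q_+-4f')\,\theta'\theta. \tag{1}$$
In particular the saving is $2f(0)-q(0)$. Set
$$F=\lambda f,\qquad g=2kf+4\lambda f'=2\varepsilon f+4F'.$$
The letter $C$ denotes constants that may change from line to line.

**LEMMA 1.** *If $\delta$ is minimax, then*
$$kq+\lambda q_+\le g\qquad(\lambda\ge0). \tag{2}$$
*Conversely, if (2) holds and $q\le2f$, then $\delta$ is minimax, and it remains so for every $p\times p$ covariance matrix with a larger value of $k$.*

PROOF. For $\theta\ne0$, divide (1) by $\theta'\theta/\lambda$. The result is $k'(q-2f)+\lambda(q_+-4f')$, where $k'=\lambda\operatorname{tr}D/\theta'\theta\ge k$. Equality $k'=k$ holds along an eigenvector belonging to $d_L$. The case $\theta=0$ follows by continuity. □

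The first assertion of the next lemma comes from Strawderman's argument [15], and it appears in the proof of Theorem 4 of [5].

**LEMMA 2.** *If $\delta$ is minimax, then $0\le F\le2\varepsilon$ on $[0,\infty)$, and $\int_0^\Lambda q\le8\varepsilon+\varepsilon^2\Lambda$ for all $\Lambda>0$.*

PROOF. Along an eigenvector belonging to $d_L$, the inequality $E|wX|^2\ge|EwX|^2$ reads $kq+\lambda q_+\ge\lambda f^2$. Hence (2) gives
$$4\lambda F'\ge F(F-2\varepsilon). \tag{3}$$
Since $F(0)=0$ and $F$ increases wherever it is negative, $F\ge0$. If $F$ exceeded $2\varepsilon$ at some point, then from that point on $(1/F)'\le-c/\lambda$ for some $c>0$, which is impossible.

Let $I=\int_0^\Lambda q$. Integrating (2) gives
$$2I\le2\varepsilon\sqrt{\Lambda I}+8\varepsilon\le I+\varepsilon^2\Lambda+8\varepsilon.\qquad\square$$

The estimators in Theorem 2 of [5] have $w(t)\le2\varepsilon/t$. Their saving is therefore at most $4\varepsilon E(1/\chi^2_\nu)=4\varepsilon/p$. More generally, for absolutely continuous $w$ the unbiased estimate of (1) is $(w^2-4w')X'X-2w\operatorname{tr}D$. If it is nowhere positive, then $tw(t)$ satisfies (3), and again $w(t)\le2\varepsilon/t$.

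The following estimators escape this bound by subtracting the surplus degrees of freedom $p-k$ from $T$. When $D=I_p$ they are the positive-part James–Stein estimators, with the usual range of constants.

**THEOREM 1.** *Let $m=p-k$ and $0<c\le2\varepsilon$. Then*
$$\delta(X)=\Big(1-\frac{c}{2\sqrt m+(T-m)_+}\Big)_+X$$
*is minimax. For $c=2\varepsilon$ its saving is at least $\frac17\min\{1,\varepsilon/\sqrt p\}$, and the saving tends to 1 if $k/\sqrt p\to\infty$.*

PROOF. Here $w=c/U$, where $U(t)=\max\{c,\,2\sqrt m+(t-m)_+\}$. Thus $0\le w\le1$, so $q\le2f$. Also $0\le-w'\le w^2/c$.

Let $E_j$ denote expectation with $t\sim\chi^2_{j,\lambda}$. Integration by parts in each term of the Poisson mixture gives
$$f'=E_{\nu+2}w',\qquad \lambda q_+=E_\nu[(t-\nu)w^2-4tww'].$$
Therefore
$$kq+\lambda q_+-g\le k(q-2f)+\Big(1+\frac4c\Big)\lambda q_+\le E_\nu\Big[w\Big\{\frac{kc}U-2k+\frac{c+4}{U}\Big(t-\nu+\frac{4t}U\Big)\Big\}\Big].$$
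Since $t\le U+m-2\sqrt m$ and $U\ge2\sqrt m$,
$$t-\nu+4t/U\le U+m-\nu+4=U-\varepsilon.$$
The expression in braces is thus at most $(c-2\varepsilon)(1+2/U)\le0$, and Lemma 1 applies.

The saving is at least $Ew(\chi^2_\nu)$. Let $c=2\varepsilon$. On the event $t\le\nu$, which has probability at least $1/2$, we have $U\le2\varepsilon+5\sqrt p$. This gives the lower bound. If $\varepsilon\ge\sqrt p$, then $w=1$ for $t\le p+k-4-2\sqrt m$, and the last assertion follows from Chebyshev's inequality. □

For example, when $p=10^4$ and $k=500$, this estimator with $c=2\varepsilon$ saves more than $0.97$, whereas $4\varepsilon/p<0.2$.

For small $\varepsilon$ a different construction is needed. Lemma 2 limits the total increase of $F$ to $2\varepsilon$, while the saving is governed by $f(0)=F'(0)$. The aim is to make almost all of this increase occur near $\lambda=0$. For this purpose consider probability densities on $(0,\infty)$ of the form
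$$\Gamma(\lambda)=\sum_jd_jz_je^{-z_j\lambda},\qquad\operatorname{Re}z_j>0,\qquad\sum_jd_j=1, \tag{4}$$
where the sum is finite and $d_j$, $z_j$ may be complex.

**LEMMA 3.** *Let $\Gamma$ be as in (4). Let $0<v\le\min\{1/8,\nu^{-1/2}\}$, and suppose $\operatorname{Re}z_j-2|z_j|^2\ge v/2$ for all $j$. Put $Z=\max\{v,\max_j|z_j|\}$ and*
$$M=2Zv^{-1}(1-4Z^2)^{-a/2}\sum_j|d_j|.$$
*There is an absolute $c_0>0$ such that, if $\varepsilon\le1$, $0<\gamma<1$ and $\varepsilon M^2\le c_0\gamma$, then*
$$G(D)\ge4(1-\gamma)\,\varepsilon\,\Gamma(0).$$

PROOF. For $\operatorname{Re}u\ge2|u|^2$, $u\neq1/2$, define the bounded function
$$w_u(t)=(1-2u)^{-a}\exp\{-ut/(1-2u)\}.$$
The Laplace transform of $\chi^2_{\nu,\lambda}$ gives $E_\nu w_u=e^{-u\lambda}$. When $u,u'$ are both real or are complex conjugates, it also gives
$$E_\nu[w_uw_{u'}]=(1-4uu')^{-a}\exp\Big\{-\lambda\,\frac{u+u'-4uu'}{1-4uu'}\Big\}. \tag{5}$$
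Under $E_{\nu+2}$ the right side is multiplied by a factor in $(0,1]$. Below, $\|\cdot\|$ is the $L^2$ norm under either distribution, and $x=1+v\lambda$.

Let $w^*=w^{(1)}+w^{(2)}$, where
$$w^{(1)}=\int_0^v\Big(1-\frac{\gamma u}v\Big)w_u\,du,\qquad w^{(2)}=(1-\gamma)\operatorname{Re}\sum_jd_j\int_v^{z_j}w_u\,du,$$
and the paths are straight. Write $f^*,F^*,q^*,q^*_+$ for the functions associated with $w^*$, and put $f_1=E_\nu w^{(1)}$. Direct integration gives
$$(F^*)'(\lambda)=\frac\gamma v\int_0^vue^{-u\lambda}du+(1-\gamma)\Gamma(\lambda). \tag{6}$$
Restricting the integral to $u\le v/x$, and then integrating in $\lambda$, we get
$$(F^*)'\ge\frac{\gamma v}{6x^2},\qquad f^*\ge\frac{\gamma v}{6x}. \tag{7}$$

The function $\operatorname{Re}u-2|u|^2$ is concave, so it is at least $v/2$ on each path in $w^{(2)}$. By (5) and Minkowski's inequality,
$$\|w^{(2)}\|\le Mve^{-v\lambda/2}.$$
For $0\le u,u'\le v$, the right side of (5) is at most
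$$e^{-\lambda(u+u')}e^{4(\nu+\lambda)uu'}\le e^{-\lambda(u+u')}+C(\nu+\lambda)uu'e^{-\lambda(u+u')/2}.$$
Since $(\nu+\lambda)v^2\le x$, it follows that $\|w^{(1)}\|^2\le f_1^2+Cv^2/x^3$. Also $0\le f_1\le\min\{v,1/\lambda\}$ and $M\geq1$. Hence
$$\|w^*\|^2\le f_1^2+CM^2v^2/x^3,\qquad|f^*-f_1|\le CMv/x^2.$$
As $k\le3$ and $\lambda f_1\le1$, we obtain
$$kq^*+\lambda q_+^*\le f^*+CM^2v/x^2,\qquad q^*\le CM^2v^2/x^2.$$

Take $w=2\varepsilon w^*$. Then $g=4\varepsilon^2f^*+8\varepsilon(F^*)'$. By (7), both conditions of Lemma 1 hold if $c_0$ is small. For small $c_0$ we also have $q(0)\le2\varepsilon\gamma v$. By (6), $2f(0)=2\varepsilon\gamma v+4\varepsilon(1-\gamma)\Gamma(0)$, and the result follows. □

**THEOREM 2.** *There is an absolute constant $C$ such that, for all $p\ge3$ and all $D$ with $k>2$,*
$$C^{-1}\min\Big\{1,\frac{\varepsilon\ell^{3/2}}{\sqrt{p+\ell}}\Big\}\le G(D)\le C\min\Big\{1,\frac{\varepsilon\ell^{3/2}}{\sqrt{p+\ell}}\Big\}.$$

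PROOF. *Lower bound.* Theorem 1 covers $\varepsilon\ge\varepsilon_0$ for any absolute $\varepsilon_0>0$. For smaller $\varepsilon$, apply Corollary 1, Appendix, with
$$H=1,\qquad h=8\pi^2/\ell,\qquad b=\tfrac1{16}\min\{1,\sqrt{\ell/\nu}\}.$$
It gives a density with all $z_j\in[b/2,2b]$, with $\sum|d_j|\le C\ell e^{\ell/8}$, and with $\Gamma(0)\ge b\ell/C$.

Take $v=b/(2\sqrt\ell)$ and $\gamma=1/2$ in Lemma 3. Since $(1-4Z^2)^{-a/2}\le e^{8\nu b^2}\le e^{\ell/32}$, we have $M\le C\ell^{3/2}e^{5\ell/32}$. So $\varepsilon M^2\le c_0/2$ when $\varepsilon_0$ is small, and $G(D)\ge\varepsilon b\ell/C$, as required.

*Upper bound.* Clearly $G(D)\le1$. Let $\delta$ be minimax. It suffices to bound $f(0)$, and we first bound $w$ in mean square.

Put $b=1/(2\sqrt\nu)$. Let $\eta\sim N_\nu(0,b(1-b)^{-1}I)$ and $Y\mid\eta\sim N_\nu(\eta,I)$, and set $\lambda=|\eta|^2$ and $t=|Y|^2$. Then $V=(1-b)t\sim\chi^2_\nu$, and $\eta\mid Y\sim N_\nu(bY,bI)$. Write (2) as
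$$k(q-2f)+\lambda(q_+-2f_+)+2\lambda f\le0$$
and average over $\eta$. The terms are integrable, because $\int_0^\Lambda(kq+\lambda q_+)$ grows at most polynomially by (2) and Lemma 2. Corollary 1 of [5], applied in dimension $\nu$, shows that $\lambda q_+$ and $\lambda f_+$ average to $E[btw^2]$ and $E[btw]$. Also $E(\lambda\mid Y)=b^2t+b\nu$. Thus
$$J:=E[(k+bt)w^2]\le2E[w\{k+b(V-\nu)\}].$$
By the Cauchy–Schwarz inequality,
$$J\le4E\frac{\{k+b(V-\nu)\}^2}{bV}\le\frac{8k^2}{bp}+\frac{16b\nu}p\le\frac{Ck^2}{\sqrt\nu}.$$

Let $E^0$ denote expectation with $t\sim\chi^2_\nu$. For complex $z$ we have $f(z)=E^0[wL_z]$, where $L_z(t)=e^{-z/2}\,{}_0F_1(a;zt/4)$. The density of $|Y|^2$ relative to $\chi^2_\nu$ is $(1-b)^ae^{bt/2}\ge e^{-1/8}e^{b(t-\nu)/2}$. Considering $t\ge\nu/2$ and $t<\nu/2$ separately shows that
$$(k+bt)^{-1}\le4\nu^{-1/2}\{1+e^{-b(t-\nu)/2}\}.$$
A second use of the Cauchy–Schwarz inequality now gives
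$$|f(z)|^2\le\frac{Ck^2}\nu\max_{y\in\{b/2,\,b\}}E^0\big[|L_z|^2e^{-y(t-\nu)}\big].$$
With $\tau=(1+2y)^{-1}$, Weber's second exponential integral [17, §13.31] states that
$$E^0[|L_z|^2e^{-yt}]=\tau^ae^{-(1-\tau)\operatorname{Re}z}\,{}_0F_1(a;\tau^2|z|^2/4).$$
Here $\tau^ae^{y\nu}\le e^{1/4}$ and $1-\tau\le\nu^{-1/2}$. Comparison of power series gives ${}_0F_1(a;r^2/4)\le\exp\min\{r^2/(2\nu),r\}$.

Let $\rho=\sqrt{\ell(\nu+\ell)}$. Since $k\le3\varepsilon e^\ell$, these bounds yield
$$|F(z)|\le Ck\ell e^{2\ell}\le2\varepsilon e^{C\ell}\qquad(|z|\le\rho).$$
On $[0,\rho]$, Lemma 2 gives $|F|\le2\varepsilon$. In the disc $|z|<\rho$ cut along $[0,\rho)$, the harmonic measure of the circle is at most $(4/\pi)\sqrt{|z|/\rho}$; this is seen by mapping to a half disc. The two-constants theorem therefore gives $|F(z)|\le C\varepsilon$ on $|z|=\rho/\ell^2$. By Cauchy's estimate,
$$f(0)=F'(0)\le C\varepsilon\ell^2/\rho.\qquad\square$$

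The next lemma supplies the exact upper bounds, both here and in Section 3. The two models differ only in the set $\mathcal E$.

**LEMMA 4.** *Let $\mathcal E$ be either the closed disc with diameter $[0,1/2]$, in which case put $\xi=1$, or the segment $[0,1/2]$, in which case put $\xi=2/\pi$. Let $\varepsilon\to0$ along a sequence, and let $g=g_\varepsilon$ be entire and nonnegative on $[0,\infty)$. Suppose that, for fixed $C$, $\mu$ and $A$,*
$$|g(z)|\le C\sqrt\varepsilon\,(1+|z|)^\mu\exp\max_{u\in\mathcal E}\operatorname{Re}(-uz), \tag{8}$$
$$\limsup_{\gamma\downarrow0}\ \limsup_{\varepsilon\to0}\ \varepsilon^{-1}\int_0^\infty e^{-\gamma\lambda}g(\lambda)\,d\lambda\le A. \tag{9}$$
*Then $\limsup g(0)/(\varepsilon\ell)\le A\xi/16$.*

PROOF. Fix $A'>A$ and a small $\gamma>0$. By (9), for small $\varepsilon$ the transform
$$\hat g(s)=\int_0^\infty e^{-(s+\gamma)\lambda}g(\lambda)\,d\lambda$$
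satisfies $|\hat g|\le A'\varepsilon$ on $\operatorname{Re}s\ge0$. By turning the ray of integration [4, Chapter 5], $\hat g$ continues analytically to the complement of $\mathcal E'=-(\mathcal E+\gamma)$, and it vanishes at infinity. By (8), it is $O(\sqrt\varepsilon)$ on any fixed set at positive distance from $\mathcal E'$.

Put $L=\frac12+2\gamma$. For $\operatorname{Re}s<0$ define
$$\Omega(s)=\operatorname{Re}(-L/s)\quad\text{(disc)},\qquad\Omega(s)=\frac2\pi\operatorname{Re}\arcsin(-L/s)\quad\text{(segment)}.$$
In both cases $\Omega$ is continuous and nonnegative, is at least 1 on $\mathcal E'$, and is harmonic where it is less than 1. Moreover $\Omega(s)\le(\xi L+o(1))/|s|$ as $s\to\infty$.

The region $\{\Omega<1-\gamma\}$ is at positive distance from $\mathcal E'$. Its boundary lies on the imaginary axis and on the curve $\Omega=1-\gamma$. The maximum principle gives, in that region,
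$$\log\frac{|\hat g(s)|}{A'\varepsilon}\le\Big(\frac\ell2+O(1)\Big)\frac{\Omega(s)}{1-\gamma}.$$
Hence, for each fixed $\rho>0$,
$$\limsup_{\varepsilon\to0}\ \max_{|s|=\rho}\frac{|\hat g(\ell s)|}{A'\varepsilon}\le e^{\tau/\rho},\qquad\tau=\frac{\xi L}{2(1-\gamma)}.$$

Now rescale. The inversion formula gives
$$\tilde g(z):=\frac{e^{-\gamma z/\ell}g(z/\ell)}{A'\varepsilon\ell}=\frac1{2\pi i}\oint_{|s|=\rho}\frac{\hat g(\ell s)}{A'\varepsilon}\,e^{sz}\,ds.$$
So the functions $\tilde g$ form a normal family. Any limit $g_0$ is nonnegative on $[0,\infty)$, has integral at most 1 there, and satisfies $|g_0(z)|\le\rho e^{\tau/\rho+\rho|z|}$ for every $\rho>0$. The choice $\rho=\sqrt{\tau/|z|}$ shows that $g_0(r^2)$ has exponential type at most $2\sqrt\tau$ in $r$. By Theorem B, Appendix, $g_0(0)\le\tau/4$.

Thus $\limsup g(0)/(\varepsilon\ell)\le A'\tau/4$. Let $\gamma\downarrow0$ and then $A'\downarrow A$. □

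**THEOREM 3.** *Fix $p\ge3$. As $\varepsilon\downarrow0$, uniformly over matrices $D$ with $k=2+\varepsilon$,*
$$G(D)=(1+o(1))\,\tfrac14\,\varepsilon\log(1/\varepsilon).$$

PROOF. *Lower bound.* Fix $b<1/4$, $H>0$ and $0<\gamma<1$. Apply Corollary 2, Appendix, with $h=8\pi/\{(1-\gamma)b\ell\}$. Then $|z_j|\le2b$, and $\operatorname{Re}z_j-2|z_j|^2\ge(1-4b)\operatorname{Re}z_j$ is bounded away from zero. So Lemma 3 applies with a fixed $v$ and with $M=O(\ell e^{(1-\gamma)\ell/2})$, for which $\varepsilon M^2\to0$. Consequently
$$\liminf\frac{G(D)}{\varepsilon\ell}\ge\frac{2(1-\gamma)^2\,b\arctan(bH)}\pi.$$
The right side tends to $1/4$ as $\gamma\to0$, $b\to1/4$ and $H\to\infty$.

*Upper bound.* Take any sequence of minimax estimators with $\varepsilon\to0$. By (2), $g\ge0$. By Lemma 2, for fixed $\gamma$,
$$\int_0^\infty e^{-\gamma\lambda}g\,d\lambda=O(\varepsilon^{3/2})+4\gamma\int_0^\infty e^{-\gamma\lambda}F\,d\lambda. \tag{10}$$
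So (9) holds with $A=8$.

Let $z=\zeta^2$, with $\zeta=x+iy$ and $x\ge0$. Lemma 2 provides $r\in[x,x+1]$ with $q(r^2)\le9\varepsilon(1+x)^2$. If $Y\sim N_\nu(re_1,I)$, then
$$f(\zeta^2)=E\big[w(|Y|^2)\exp\{(\zeta-r)(Y_1-r)-(\zeta-r)^2/2\}\big].$$
This holds for real $\zeta$ by a change of measure, and hence for complex $\zeta$. Therefore
$$|f(z)|\le\sqrt{q(r^2)}\,e^{|\zeta-r|^2/2}\le C\sqrt\varepsilon\,(1+|z|)\,e^{(|z|-\operatorname{Re}z)/4}.$$
The last exponent is the maximum of $\operatorname{Re}(-uz)$ over the disc of Lemma 4. Cauchy's estimate on circles of radius 1 then gives (8) for $g$. The saving is at most $2f(0)=g(0)/k$, and Lemma 4 completes the proof. □

The restriction to spherical symmetry can be exchanged for a requirement on the loss, in the manner of [7]. Let $X\sim N_p(\theta,I)$, and fix $k\in(2,p]$. Suppose an arbitrary estimator is at least as good as $X$ under every loss $(\delta-\theta)'Q(\delta-\theta)$ with $Q$ positive definite and $\operatorname{tr}Q\ge k\lambda_{\max}(Q)$. Averaging it over the orthogonal group preserves this property and does not raise its risk at the origin for $Q=I$. Theorems 2 and 3 therefore also give the largest saving, for $Q=I$, among all such estimators.

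## 3. Unknown covariance matrix

Now let $X\sim N_p(\theta,\sigma^2D)$, with $D$ known, and let $S\sim\sigma^2\chi^2_n$ be independent of $X$, where $n\ge1$. The loss is $|\delta-\theta|^2/\sigma^2$. Let $G_n(D)$ be the supremum of the saving over minimax estimators of the form $(1-w(T/S))X$. Those in Theorem 5 of [5] save at most $4n\varepsilon/\{(n+2)p\}$.

Put $\lambda=\theta'D^{-1}\theta/\sigma^2$. Define $f,q,f_+,q_+,F,g$ as before, with $\chi^2_{j,\lambda}/\chi^2_n$ as the argument of $w$. Conditioning on $S$ shows that (1), with $\theta/\sigma$ in place of $\theta$, and Lemmas 1 and 2 remain valid.

Write $\beta=n/2$ and $\kappa=(n+2)/n=1+1/\beta$. Regard $w$ as a function of $B=T/(T+S)$. In the expectations defining $f$ and $q$, the variable $B$ is $\mathrm{Beta}(a+K,\beta)$ given $K$, where $K$ is Poisson with mean $\lambda/2$. For $f_+$ and $q_+$, replace $a$ by $a+1$. We shall use
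$$E\frac1{(K+1)\cdots(K+j)}\le\Big(\frac2\lambda\Big)^j. \tag{11}$$

**LEMMA 5.** *If $(1-w(T/S))X$ is minimax and $\varepsilon\le1$, then $F(\lambda)\le2\varepsilon/(\kappa-4/\lambda)$ for $\lambda\ge4$.*

PROOF. Let $m_K$ and $s_K^2$ be the mean and variance of $w$ under $\mathrm{Beta}(a+K,\beta)$. The likelihood ratio of this distribution to $\mathrm{Beta}(a+K+1,\beta)$ has, under the latter, variance
$$\frac{\beta}{(a+K-1)(a+K+\beta)}\le\frac\beta{(K+1)(K+2)}.$$
Since $2f'=E(m_{K+1}-m_K)$, two uses of the Cauchy–Schwarz inequality and (11) give
$$(2f')^2\le\frac{4\beta}{\lambda^2}Es_{K+1}^2\le\frac{4\beta}{\lambda^2}(q_+-f_+^2).$$

Put $\Phi=\lambda F'=F+\lambda^2f'$. By (2),
$$2\varepsilon F+4\Phi\ge\lambda^2q_+\ge F^2+4f(\Phi-F)+(F^2-2F\Phi)/\beta.$$
Equivalently,
$$(4+2F/\beta-4f)\,\Phi\ge F\{(\kappa-4/\lambda)F-2\varepsilon\}.$$
For $\lambda\ge4$ the coefficient of $\Phi$ lies in $[2,12]$, by Lemma 2. If the expression in braces were positive at some $\lambda_0\ge4$, then $\lambda F'$ would stay above a positive constant for $\lambda\ge\lambda_0$. This contradicts $F\le2\varepsilon$. □

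**THEOREM 4.** *Fix $p\ge3$ and $n\ge1$. As $\varepsilon\downarrow0$, uniformly over matrices $D$ with $k=2+\varepsilon$,*
$$G_n(D)=(1+o(1))\,\frac n{2\pi(n+2)}\,\varepsilon\log(1/\varepsilon).$$

PROOF. *Upper bound.* By (10), Lemma 2 and Lemma 5, condition (9) holds with $A=8/\kappa$. The Poisson representation gives $q(\lambda)\ge e^{-\lambda/2}q(0)$, so Lemma 2 implies $q(0)=O(\varepsilon)$. With $B\sim\mathrm{Beta}(a,\beta)$,
$$f(z)=E\big[w(B)\,e^{-z/2}\,{}_1F_1(a+\beta;a;zB/2)\big].$$
The asymptotic expansion of Kummer's function shows that
$$|{}_1F_1(a+\beta;a;y)|\le C(1+|y|)^\beta\max\{1,e^{\operatorname{Re}y}\}$$
for all complex $y$. Hence
$$|f(z)|\le C\sqrt\varepsilon\,(1+|z|)^\beta\max\{1,e^{-\operatorname{Re}z/2}\}.$$
By Cauchy's estimate, (8) now holds with $\mathcal E$ the segment. Lemma 4 bounds the saving, which is at most $g(0)/k$, by $(1+o(1))\,\varepsilon\ell/(2\pi\kappa)$.

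*Lower bound.* Fix $b<1/4$, $H\ge1$ and $0<\gamma<1$. Constants may depend on these and on $p$ and $n$. Take $\Gamma$ from Corollary 1, Appendix, with $h=2\pi^2/\{(1-\gamma)\ell\}$. Put
$$v=2b/\cosh(H+1),\qquad M=\sum_j|d_j|=O(\ell e^{(1-\gamma)\ell/2}).$$

Let $U=1-B$. For $0\le u<1/2$ define
$$w_u=(1-2u)^{1-a-\beta}(1-2u/U)^{\beta-1}\,1\{U>2u\}.$$
A beta integral shows that $w_u$ has mean $(1-2u)^K$ under $\mathrm{Beta}(a+K,\beta)$. Its unconditional mean is therefore $e^{-u\lambda}$. Set
$$\omega(u)=\Big(1-\frac{\gamma u}v\Big)1\{u\le v\}+(1-\gamma)\sum_jd_j1\{v<u\le z_j\},\qquad w^*=\int_0^{2b}\omega(u)w_u\,du.$$
Then $f^*(\lambda)=\int_0^\infty\omega(u)e^{-u\lambda}du$, exactly as in Lemma 3, so (6) and (7) hold. Since $|\omega(u)-1|\le CMu$ for all $u\ge0$ and $f^*\ge0$,
$$f^*\ge(1+\lambda)^{-1}-CM(1+\lambda)^{-2}.$$

The function $\tilde\omega(u)=\omega(u)(1-2u)^{1-a-\beta}$ vanishes for $u>2b$ and also satisfies $|\tilde\omega(u)-1|\le CMu$. Hence
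$$w^*=\frac U2\int_0^1\tilde\omega(Uy/2)(1-y)^{\beta-1}dy=\frac Un+O(MU^2).$$
By (11), with either $a$ or $a+1$ as the beta parameter, $EU^2\le n(n+2)/\lambda^2$ and $EU^j\le C(1+\lambda)^{-j}$ for $j\le4$. It follows that
$$kq^*+\lambda q_+^*\le\kappa f^*+CM^2(1+\lambda)^{-2},\qquad q^*\le CM^2(1+\lambda)^{-2}.$$

Take $w=(2\varepsilon/\kappa)w^*$. Since $\varepsilon M^2\to0$, (7) shows that both conditions of Lemma 1 hold for small $\varepsilon$. Moreover $q(0)=o(\varepsilon)$. By (6), the saving is at least $4(1-\gamma)\varepsilon\Gamma(0)/\kappa$ for small $\varepsilon$. Thus
$$\liminf\frac{G_n(D)}{\varepsilon\ell}\ge\frac{4(1-\gamma)^2b}{\pi^2\kappa}\int_0^H\frac{dt}{\cosh t}.$$
The right side tends to $1/(2\pi\kappa)$ as $\gamma\to0$, $b\to1/4$ and $H\to\infty$. □

Finally, suppose $D$ itself is unknown, and an independent Wishart matrix $\mathscr S$ with parameter $D$ and $m\ge p$ degrees of freedom is observed. Bock showed that no estimator $(1-w(X'\mathscr S^{-1}X))X$ other than $X$ is at least as good as $X$ for all $D$. Suppose this is required only when $\operatorname{tr}D\ge(2+\varepsilon)d_L$.

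Given $X$, the statistic $X'\mathscr S^{-1}X$ is distributed as $T/\chi^2_{m-p+1}$ (Wijsman [18]). The estimators constructed above depend on $D$ only through $k$, and by Lemma 1 they remain minimax when $k$ is increased. Theorem 4 therefore shows that, for fixed $p$ and $m$ and as $\varepsilon\downarrow0$, the largest saving is asymptotic to
$$\frac{m-p+1}{2\pi(m-p+3)}\,\varepsilon\log(1/\varepsilon).$$

## APPENDIX

Theorem A is the reproducing kernel formula for an exponential (Müntz) system; see [6]. The product estimates in its corollaries are of the kind introduced by Newman [11]. Theorem B is a special case of a result of Holt and Vaaler [10]. Proofs are included for completeness.

**THEOREM A.** *Let $u_1,\dots,u_N$ be distinct numbers with positive real parts, and let*
$$P=\max_j\prod_{l\ne j}\Big|\frac{u_j+\bar u_l}{u_j-u_l}\Big|.$$
*There is a density of the form (4), with exponents $u_j+\bar u_l$, for which $\Gamma(0)=2\sum_j\operatorname{Re}u_j$ and the coefficients $d$ have absolute sum at most $NP^2$.*

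PROOF. Expand in partial fractions:
$$1-\prod_j\frac{s-\bar u_j}{s+u_j}=\sum_j\frac{c_j}{s+u_j},\qquad|c_j|\le2P\operatorname{Re}u_j.$$
This is the Laplace transform of $\psi(\lambda)=\sum_jc_je^{-u_j\lambda}$. Letting $s\to\infty$ shows that $\psi(0)=s_0$, where $s_0=2\sum_j\operatorname{Re}u_j$. The transform equals 1 at each $\bar u_l$, so $\int_0^\infty|\psi|^2=\sum_l\bar c_l=s_0$.

Take $\Gamma=|\psi|^2/s_0$. Its coefficients are $d_{jl}=c_j\bar c_l/\{s_0(u_j+\bar u_l)\}$. They satisfy $|d_{jl}|\le P^2(\operatorname{Re}u_j+\operatorname{Re}u_l)/s_0$, and summation gives the bound. □

**COROLLARY 1.** *Let $b>0$, $H\ge1$ and $0<h\le1$. There is a density (4) with real coefficients and with all $z_j\in[2b/\cosh(H+1),\,2b]$ such that*
$$\sum|d_j|\le\Big(\frac Hh+1\Big)e^{\pi^2/h},\qquad\Gamma(0)\ge\frac{2b}h\int_{h/2}^H\frac{dt}{\cosh t}.$$

PROOF. Take $u_j=b/\cosh\{(j-\frac12)h\}$ for $1\le j\le\lceil H/h\rceil$. Then
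$$\Big|\frac{u_j+u_l}{u_j-u_l}\Big|=\coth\frac{(j+l-1)h}2\,\coth\frac{|j-l|h}2.$$
For fixed $j$, each positive integer occurs at most twice among the numbers $j+l-1$ and $|j-l|$. Hence
$$\log P\le\frac2h\int_0^\infty\log\coth(t/2)\,dt=\frac{\pi^2}{2h}.$$
The bound on $\Gamma(0)$ follows by comparing the sum with an integral. □

**COROLLARY 2.** *Let $b,H,h>0$. There is a density (4) with $|z_j|^2\le2b\operatorname{Re}z_j$ and $\operatorname{Re}z_j\ge2b/(1+b^2H^2)$ such that*
$$\sum|d_j|\le\Big(\frac{2H}h+1\Big)e^{4\pi/(bh)},\qquad\lim_{h\to0}h\Gamma(0)=4\arctan(bH).$$

PROOF. Take $u_j=(b^{-1}+ijh)^{-1}$ for $|j|\le H/h$. These points lie on the circle $|u|^2=b\operatorname{Re}u$, and $\operatorname{Re}u_j\ge b/(1+b^2H^2)$. By convexity of the disc, this gives the conditions on the exponents. The product formula for $\sinh$ gives
$$P\le\prod_{j\ge1}\Big(1+\frac4{b^2h^2j^2}\Big)\le e^{2\pi/(bh)}.$$
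Finally, $h\Gamma(0)$ is a Riemann sum for $2\int_{-H}^Hb(1+b^2y^2)^{-1}dy$. □

**THEOREM B.** *Let $g_0$ be entire, and nonnegative and integrable on $[0,\infty)$. If $g_0(r^2)$ has exponential type at most $R$ in $r$, then*
$$g_0(0)\le\frac{R^2}{16}\int_0^\infty g_0.$$

PROOF. By the Fejér–Riesz theorem for entire functions [4, Theorem 7.5.1], $g_0(r^2)=|\Psi(r)|^2$ for real $r$, where $\Psi$ has type at most $R/2$. Let $\Psi_e$ be the even part of $\Psi$. Then
$$\int_{\mathbb R^2}|\Psi_e(|x|)|^2dx\le\pi\int_{\mathbb R}|r|\,|\Psi(r)|^2dr=\pi\int_0^\infty g_0.$$
By the Paley–Wiener theorem [14, Chapter III], the Fourier transform of $\Psi_e(|x|)$ is supported in the disc of radius $R/2$. Fourier inversion and the Cauchy–Schwarz inequality now give
$$g_0(0)=|\Psi_e(0)|^2\le\frac{\pi(R/2)^2}{(2\pi)^2}\,\pi\int_0^\infty g_0.\qquad\square$$
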